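# The Sharp Uniform Lower Bound $t^{-(1/\sqrt2+1/\sqrt d)^2+o(1)}$ for Lipschitz Convex Optimization with Stochastic Oracles

Claude

*Autonomous unpublished manuscript*

Against a given stochastic optimization method, how large an expected gap can *one fixed objective* force at *every* number $t$ of queries? We answer this for Lipschitz convex objectives in fixed dimension $d$, unbiased oracles of bounded variance, and methods that are told $t$. Put

$$
\lambda=1+\sqrt{2/d},\qquad \kappa_d=\frac{\lambda^2\ln^2\lambda}{8(\lambda-1)},\qquad
l_\kappa(t)=t^{-\lambda^2/2+\kappa/(\ln\ln t)^2},\tag{1}
$$

with $l_\kappa(t)=1$ for $t<16$. Note that $\lambda^2/2=(1/\sqrt2+1/\sqrt d)^2$. If $\kappa<\kappa_d$, every method has an objective on which its expected gap is $\Omega(l_\kappa(t))$ at all $t$. If $\kappa>\kappa_d$, a single method has expected gap $o(l_\kappa(t))$ along a subsequence on every objective.

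Yu and Zhang define such *uniform* lower bounds in Section 1.1 of their note, but the $1/t$ bound they prove holds only along a subsequence. Our result determines how far the uniform notion can go for the Lipschitz convex class:

- The minimax rate $t^{-1/2}$ is not a uniform lower bound in any fixed dimension. The rate $1/t$ is one exactly when $d\ge12$.
- The threshold is unchanged if the oracle reveals a whole Lipschitz sample function, which need not be convex. For first-order queries and $d\ge2$, it is also unchanged if the objective is smooth.
- The lower bound needs no regularity assumption on the method.

Section 1 fixes the model and Section 2 reviews earlier bounds. Sections 3 and 4 prove the two halves of the result. Section 5 determines how often a larger bound can be beaten.

## 1. Oracle Model and Uniform Lower Bounds

**Objective function and feasible region** Fix a compact convex set $S\subset\mathbb R^d$ with nonempty interior and Euclidean diameter at most 1. An objective is a convex, 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$. Write $\Delta(w)=f(w)-\min_S f$ for the gap. Constants, including those in $O(\cdot)$, may depend on $d$ and $S$.

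**Oracle** An oracle $\phi$ is a random map $w\mapsto(f(w;\omega),g(w;\omega))$ such that, for all $w\in S$,

$$
\mathbb E f(w;\omega)=f(w),\quad \operatorname{Var}f(w;\omega)\le1,\quad
g(w):=\mathbb E g(w;\omega)\in\partial f(w),\quad \mathbb E\|g(w;\omega)-g(w)\|^2\le1 .
$$

Each query uses an independent copy of $\omega$. With *explicit* access, the method sees the map at the point it queries. With *implicit* access, it sees the entire map. We call the pair $(f,\phi)$ a problem.

**Method** As in Yu and Zhang, a method $\mathcal M$ is a sequence of procedures $\mathcal M_t$, one for each budget $t$. The procedure $\mathcal M_t$ makes at most $t$ adaptive queries in $S$ and outputs $w_{t+1}\in S$. Its expected gap is $\epsilon_t(\mathcal M,f,\phi)=\mathbb E\,\Delta(w_{t+1})$.

### 1.1 Definition of the uniform rate

A positive sequence $l(t)$ is a *uniform lower bound* if

$$
\boxed{\ \forall\,\mathcal M,\ \ \exists\,(f,\phi)\text{ and }c>0,\ \ \text{s.t.}\ \ \forall\,t,\quad \epsilon_t(\mathcal M,f,\phi)\ge c\,l(t).\ }
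$$

In a minimax bound, the problem may change with $t$. Here it may not.

Throughout, $h=\lambda-1=\sqrt{2/d}$.

## 2. Existing Lower Bounds

The minimax rate for our class is of order $t^{-1/2}$ (Nemirovski and Yudin, 1983; Agarwal et al., 2009). For objectives that grow like $\|w-w^*\|^k$, it is $t^{-k/(2(k-1))}$ (Ramdas and Singh, 2013).

Several works consider a fixed objective. Yu and Zhang show, under assumptions on the bias of the method, that the gap cannot be $o(1/t)$ on every member of a family of one-dimensional quadratics. Zhu et al. (2016) define a local minimax rate and show that beating it at one objective has a cost at a nearby one. Hinder and Jiang (2026) give a method with asymptotic rate $o(t^{-1/2})$ on each finite-dimensional Lipschitz problem, together with a matching asymptotic lower bound. Fixed hard instances built from many scales also appear in statistics and learning theory (Antos and Lugosi, 1998).

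### 2.1 Limitations of these bounds

These results do not determine the uniform rate, because a method can test a different guess about $f$ at each budget. The following heuristic predicts the exponent.

If $f$ grows like $\|w-w^*\|^k$, then $t$ queries locate $w^*$ within distance $t^{-1/(2(k-1))}$. The budgets in $[t,2t)$ supply $t$ guesses, the best of which gains a further factor $t^{-1/d}$. The gap then has exponent

$$
\frac{k}{2(k-1)}+\frac kd ,
$$

whose minimum over $k>1$ is $\lambda^2/2$.

A general convex function has no growth exponent, and its sublevel sets may stretch and rotate from one scale to the next. The method of Section 4 has to handle this. The adversary, in turn, gains by letting $k$ drift slowly with the scale, and this produces the second term in (1).

We borrow several ideas. Rounding an estimate to a nearby guess is Hodges' device for superefficiency (see Vovk, 2009). Specifying a number only modulo the receiver's uncertainty comes from coding with side information (Wyner and Ziv, 1976). Lemma 3 uses the accuracy certificates of Nemirovski, Onn and Rothblum (2010). The end of Lemma 5 is a discrete Riccati argument of the kind behind Kneser's (1893) oscillation criterion.

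## 3. A Uniform Lower Bound

**Theorem 1.** *Consider either of the following settings.*

*(A) Access is explicit and the noise is additive Gaussian. If $d\ge2$, the objective has a 1-Lipschitz gradient.*

*(B) Access is implicit, and each sample $f(\cdot;\omega)$ is 1-Lipschitz with gradient $g(\cdot;\omega)$ almost everywhere.*

*In each setting there is a distribution over problems such that, for every method $\mathcal M$, possibly randomized, and every $\kappa<\kappa_d$,*

$$
\inf_{t\ge1}\ \epsilon_t(\mathcal M,f,\phi)/l_\kappa(t)>0\qquad\text{almost surely.}
$$

### 3.1 The hard problems

Define

$$
\theta=\frac{\lambda\ln\lambda}{2h},\qquad U(\sigma)=h\sigma\Big(1-\frac{\theta}{\ln\sigma}\Big),\qquad s_j=e^{-j^2},\qquad r_j=e^{-U(j^2)} .
$$

Since $U'\to h$, we have $\ln(r_{j-1}/r_j)\sim2hj$. We use levels $j\ge j_0$, where $j_0$ is a sufficiently large constant. In particular, $r_j\le r_{j-1}/8$ and $s_j\le s_{j-1}/8$ for $j>j_0$.

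We build a tree whose nodes $v$ carry centres $c_v$. For a node at level $j$, let $B_v$ be the closed ball $B(c_v,2r_j)$. The root has level $j_0$, and its ball lies in $S$. The children of a node $v$ at level $j-1$ have centres $c_v+Z_j$, where $Z_j$ is a maximal $5r_j$-separated subset of $B(0,r_{j-1}/4)$. By comparison of volumes, $n_j=|Z_j|$ satisfies

$$
\ln n_j=d\ln(r_{j-1}/r_j)+O(1).\tag{2}
$$

Balls at the same level are disjoint, and the ball of each child of $v$ lies in $B(c_v,r_{j-1}/2)$. The centres along an infinite path $(v_j)$ converge to a point $w^*\in S$.

**Lemma 1.** *In each setting, one can attach a problem to every infinite path so that:*

*(i) $\Delta(w)\ge s_jr_j/2$ whenever $w\notin B_{v_j}$.*

*(ii) If two paths agree through level $j$, the Kullback–Leibler divergence between their answers to any one query is at most $e^{-2j^2+Cj}$, for a constant $C$.*

*Proof for (A).* Let $H(x)=x^2/2$ for $0\le x\le1$ and $H(x)=x-1/2$ for $x>1$. Put

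$$
f(w)=\sum_{j\ge j_0}s_jr_j\,H\big(\operatorname{dist}(w,B(c_{v_j},r_j))/r_j\big).
$$

The $j$th term is $s_j$ times a Moreau envelope of a distance function. It is therefore convex and $s_j$-Lipschitz, with $(s_j/r_j)$-Lipschitz gradient. We have $\sum s_j\le1$. If $d\ge2$, then $h\le1$, so

$$
\sum_{j\ge j_0} s_j/r_j\le\sum_{j\ge j_0} \exp\big(-h\theta j^2/\ln (j^2)\big)\le1 .
$$

All terms are nonnegative and vanish at $w^*$, which gives (i).

Add independent noises $N(0,1)$ to the value and $N(0,I/d)$ to the gradient. If two paths agree through level $j$, their values and gradients on $S$ differ by at most $2\sum_{i>j}s_i\le s_j$. The divergence is then at most $(d+1)s_j^2/2$.

*Proof for (B).* For $v$ at level $j$, define the cone $C_v(w)=s_j(\|w-c_v\|-r_j)$, and set $\nabla C_v(c_v)=0$. Let

$$
f=\sup_j C_{v_j}.
$$

The cones tend to zero pointwise, so $f\ge0$. They are all negative at $w^*$, so $f(w^*)=0$. This gives (i).

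For a node $v$ at level $j>j_0$ with parent $p$, put

$$
\psi_v=(C_v-C_p)_+,\qquad \psi_v'=(\nabla C_v-\nabla C_p)\,\mathbf 1\{C_v>C_p\}.
$$

Outside $B_p$ we have $C_v\le2s_j\|w-c_p\|<s_{j-1}\|w-c_p\|/2\le C_p$. Hence $\psi_v$ and $\psi'_v$ vanish there. Moreover, $\psi_v$ is $2s_{j-1}$-Lipschitz, and both $|\psi_v|$ and $\|\psi_v'\|$ are at most $2s_{j-1}$.

Inside $B_p$, the cone of an ancestor at level $i<j-1$ is at most $-s_ir_i/2$, which is less than $C_p$. Induction on $j$ now gives

$$
C_{\rm root}+\sum_{j_0<i\le j}\psi_{v_i}=\max_{i\le j}C_{v_i}.
$$

It also shows that $\nabla C_{\rm root}+\sum_{j_0<i\le j}\psi'_{v_i}$ is the chosen gradient of a cone attaining this maximum. Both series converge uniformly. Their sums are therefore $f$ and a subgradient of $f$.

Let $m_j=2^{-j}/(n_js_{j-1})=e^{j^2-O(j)}\ge2$. Give every non-root node an independent sign $\xi_v\in\{\pm1\}$. At level $j$, its mean is $1/m_j$ if $v$ is on the path and $0$ otherwise. Define

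$$
f(\cdot;\omega)=C_{\rm root}+\sum_{j>j_0}m_j\sum_{v\text{ at level }j}\xi_v\psi_v ,
$$

and define $g(\cdot;\omega)$ in the same way from $\nabla C_{\rm root}$ and $\psi'_v$. This oracle is unbiased.

At any point, at most $n_j$ terms of level $j$ are nonzero. So level $j$ contributes at most $2^{1-j}$ to the absolute value, the gradient norm and the Lipschitz constant. The required Lipschitz and variance bounds follow.

Finally, an answer is a function of the signs, and this function does not depend on the path. For paths that agree through level $j$, at most two signs at each level $i>j$ have different laws. Each contributes divergence at most $2/m_i^2$. Summing over $i>j$ gives (ii). □

### 3.2 Proof of Theorem 1

Choose the path by picking children uniformly and independently. Fix $\delta\in(0,1)$ and put $\pi_t=\delta/(4t\ln^2(t+1))$, so that $\sum_t\pi_t\le\delta$. For a budget $t$, define two levels:

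- $j$ is the first level with $te^{-2j^2+Cj}\le1/8$;
- $J>j$ is the first level with $n_{j+1}\cdots n_J\ge1/\pi_t$.

**Few paths are easy at budget $t$.** Call a node $v$ at level $J$ *easy* if, for some path through $v$, the output of $\mathcal M_t$ lies in $B_v$ with probability above $2/3$.

If two paths agree through level $j$, the chain rule and Pinsker's inequality bound the total variation distance between their output laws by $1/4$. Since the balls at level $J$ are disjoint, each node at level $j$ has at most one easy descendant. The random path thus meets an easy node with probability at most $\pi_t$.

By a union bound and Lemma 1(i), with probability at least $1-\delta$,

$$
\epsilon_t\ge\tfrac16\exp\big(-J^2-U(J^2)\big)\qquad\text{for all }t.\tag{3}
$$

**The exponent.** Put $\tau=\ln t$. We have $j^2=\tau/2+O(\sqrt\tau)$. By (2) and the minimality of $J$, we get $J=O(\sqrt\tau)$ and

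$$
U(J^2)=U(j^2)+\tau/d+O(\sqrt\tau)=U(j^2)+h^2j^2+O(\sqrt\tau).\tag{4}
$$

Write $x=\ln(j^2)$, $z=J^2/j^2$, $q_1=-\theta/x$ and $q_2=-\theta/(x+\ln z)$. Dividing (4) by $hj^2$ gives

$$
z(1+q_2)=\lambda+q_1+O(\tau^{-1/2}).
$$

Hence $z=\lambda+O(1/x)$ and $q_2-q_1=\theta\ln\lambda/x^2+O(x^{-3})$. It follows that

$$
\begin{aligned}
\frac{J^2+U(J^2)}{j^2}
&=(\lambda+q_1)\Big(h+\frac1{1+q_2}\Big)+O(\tau^{-1/2})\\
&=\lambda^2-\frac{\lambda\theta\ln\lambda-h\theta^2}{x^2}+O(x^{-3})
=\lambda^2-\frac{2\kappa_d}{x^2}+O(x^{-3}).
\end{aligned}
$$

Since $x=\ln\tau+O(1)$, the right side of (3) equals

$$
t^{-\lambda^2/2+\kappa_d/(\ln\ln t)^2+O((\ln\ln t)^{-3})}.
$$

This exceeds $l_\kappa(t)$ for large $t$, and (3) is positive for every $t$. Letting $\delta\to0$ completes the proof. □

## 4. A Method That Beats Every Larger Constant

**Theorem 2.** *There is a deterministic method with explicit access such that, for every problem $(f,\phi)$ and every $\kappa>\kappa_d$,*

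$$
\liminf_{t\to\infty}\ \epsilon_t(\mathcal M,f,\phi)/l_\kappa(t)=0 .
$$

*The same method satisfies $\epsilon_t=O(\sqrt{\ln t/t})$ for all $t\ge2$, uniformly over problems.*

The method recovers a good point one coordinate at a time. Optimization on a slice locates the next coordinate roughly, and a guessed residue then identifies it exactly. We first bound the number of guesses needed in terms of the sublevel sets. We then show that this number is affordable infinitely often.

### 4.1 Geometry of the sublevel sets

Let $K(\ell)=\{w\in S:\Delta(w)\le e^{-\ell}\}$ and $D(\ell)=K(\ell)-K(\ell)$. For $i=1,\dots,d$, define

$$
\rho_i(\ell)=\inf_{\dim V=d-i+1}\ \max_{v\in D(\ell)\cap V}\|v\|,\qquad
u_i(\ell)=-\ln\rho_i(\ell),\qquad \sigma_i(\ell)=\ell-u_i(\ell),
$$

where $V$ ranges over linear subspaces. Thus $\rho_i$ is the $i$th width of the sublevel set, and $e^{-\sigma_i}$ is the corresponding slope of $f$.

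Contracting towards a minimizer $w^*$ shows that

$$
D(\ell)\subseteq D(\ell-x)\subseteq e^xD(\ell)\qquad(x\ge0).\tag{5}
$$

So $u_i$ and $\sigma_i$ are nondecreasing and 1-Lipschitz. For $\ell\ge0$, the set $K(\ell)$ contains $w^*+e^{-\ell}(S-w^*)$, and hence

$$
1\ge\rho_1(\ell)\ge\dots\ge\rho_d(\ell)\ge ce^{-\ell}.\tag{6}
$$

By John's (1948) theorem, there are a point $o(\ell)$ and a centred ellipsoid $E(\ell)$ with $o+E\subseteq K\subseteq o+dE$. Then $2E\subseteq D\subseteq2dE$. By the Courant–Fischer formula, the semi-axes $a_1\ge\dots\ge a_d$ of $E$ satisfy $2a_i\le\rho_i\le2da_i$.

The next lemma spares us from guessing the orientations of these ellipsoids.

**Lemma 2.** *There are constants $C_1\ge1$, $c_1>0$ and a finite set of orthonormal coordinate systems, depending only on $d$, with the following property. For any $f$ and any $d+1$ levels, one of the systems satisfies, at each of these levels $\ell$ and for all $i,m\le d$:*

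*(a) If $v\in D(\ell)$ and $v_1=\dots=v_{i-1}=0$, then $\|v\|\le C_1\rho_i(\ell)$.*

*(b) The projection of $E(\ell)$ on the first $m$ coordinates has volume at least $c_1\prod_{k\le m}\rho_k(\ell)$.*

*Proof.* Given orthogonal matrices $Q_0,\dots,Q_d$, almost every orthogonal $O$ makes all leading principal minors of all $O^\top Q_k$ nonzero. This condition is open in $(Q_0,\dots,Q_d)$, and the space of such tuples is compact. Hence finitely many matrices $O$ suffice, with all these minors at least some $\mu\in(0,1]$ in absolute value.

Apply this to the ordered principal axes of the $d+1$ ellipsoids. Part (b) follows by projecting the section of $E$ spanned by its first $m$ axes.

For (a), write $v=v'+v''$, where $v'$ is the component in the span of the first $i-1$ axes. Then $\|v''\|\le2da_i\le d\rho_i$. The leading block of order $i-1$ has all singular values at most 1, so each of them is at least $\mu$. The first $i-1$ coordinates of $v'$ and $-v''$ agree, which gives $\mu\|v'\|\le\|v''\|$. Take $C_1=2d/\mu$. □

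### 4.2 Optimization on a slice

The method works in stages indexed by large integers $n$. At stage $n$, put $\eta=e^{-n/2}/(2C_1)$.

**Lemma 3.** *Given a nonempty compact convex set $G\subseteq S$, one can use $O(n^2e^n)$ queries to find points $y_k\in G$ and convex weights $\beta_k$ such that, with probability $1-O(ne^{-4n})$,*

$$
\sum_k\beta_kf(y_k)\le f(x)+\eta\sum_k\beta_k\|y_k-x\|+e^{-3n}\qquad\text{for all }x\in G.\tag{7}
$$

*Proof.* A coordinatewise median of means estimates $g(y)$ within $\eta/3$ from $O(ne^n)$ queries, with failure probability at most $e^{-4n}$. Round the estimate to the nearest point $\hat g(y)$ of a fixed finite $\eta/3$-net in the unit ball. On success, $\|\hat g(y)-g(y)\|\le\eta$. The rounding leaves finitely many possible histories, so all later choices are measurable.

If $G$ is a point, the claim is trivial. Otherwise work in its affine hull and start from $G_0=G$. Let $y_k$ be the centroid of $G_{k-1}$, and put

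$$
G_k=\{x\in G_{k-1}:\langle\hat g(y_k),x-y_k\rangle\le0\}.
$$

Stop after $9dn$ steps, or earlier if $\langle\hat g(y_k),\cdot\rangle$ is constant on $G$. We claim that

$$
\max_{x\in G}\min_k\ \langle\hat g(y_k),y_k-x\rangle\le e^{-3n}.\tag{8}
$$

This is immediate after an early stop. Otherwise, by Grünbaum's (1960) theorem, each cut keeps at most a fraction $1-1/e$ of the volume. The final set then has less than $e^{-3dn}$ times the volume of $G$, so it cannot contain $x+e^{-3n}(G-x)$. Some point within $e^{-3n}$ of $x$ was therefore cut off, which proves (8).

By the minimax theorem, there are convex weights with $\sum_k\beta_k\langle\hat g(y_k),y_k-x\rangle\le e^{-3n}$ for all $x\in G$. If all the estimates succeed, the subgradient inequality gives (7). □

### 4.3 The method

**Guesses** A *pattern* at stage $n$ consists of a coordinate system from Lemma 2, an integer $m\in\{0,\dots,d\}$, and periods $p_1,\dots,p_m$ that are powers of two in $[e^{-4n},e^n]$. There are $O(n^d)$ patterns. Each defines a map into a torus,

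$$
\Phi(x)=(x_1\bmod p_1,\dots,x_m\bmod p_m).
$$

For $m=0$, the torus is a single point.

Consider the polytopes with at most $2d$ vertices, all in $S\cap e^{-4n}\mathbb Z^d$. There are $e^{O(n)}$ of them. Call such a polytope $P$ *large* if $\Phi(P)$ fills at least a fraction $e^{-n}/n$ of the torus. A set of $\lceil n^3e^n\rceil$ independent uniform points misses the image of a given large polytope with probability at most $e^{-n^2}$. So for large $n$ we can fix a set $\mathcal H$ of at most this size that meets all these images.

A *guess* is a pattern together with a point $\zeta$ of its set $\mathcal H$. For large $n$ there are at most $T_n=\lceil n^{d+4}e^n\rceil$ guesses. Assign them to distinct budgets in $[T_n,2T_n)$. These intervals are disjoint for large $n$.

**Decoding** At an assigned budget $t$, use the coordinate system of the guess. For $i=1,\dots,m+1$:

1. Apply Lemma 3 to the slice of $S$ on which the first $i-1$ coordinates equal $\hat x_1,\dots,\hat x_{i-1}$. Put $\bar y=\sum_k\beta_ky_k$.
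2. If $i\le m$, let $\hat x_i$ be a point of $\zeta_i+p_i\mathbb Z$ nearest to the $i$th coordinate of $\bar y$.

The last $\bar y$ is the *candidate*. If a slice is empty, take a fixed point of $S$ as the candidate. Decoding uses $O(n^2e^n)\le t/2$ queries.

**Safeguard** Use a quarter of the budget for averaged projected stochastic gradient descent (SGD), whose expected gap is $O(t^{-1/2})$. Use the last quarter to estimate $f$ at the candidate and at the SGD point by medians of means. Both estimates have error at most $\xi=O(\sqrt{\ln t/t})$, except with probability $t^{-3}$. Output the SGD point if its estimate is lower by more than $2\xi$. Otherwise output the candidate.

When the estimates are accurate, the output is no worse than the candidate, and at most $4\xi$ worse than the SGD point. At unassigned budgets, just run SGD. This proves the second assertion of Theorem 2.

The following quantity is, up to lower-order terms, the logarithm of the number of guesses that we need:

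$$
N(\tau,\ell)=\sum_{i=1}^d\int_0^\ell\mathbf 1\{\sigma_i(s)\ge\tau/2\}\,u_i'(s)\,ds.\tag{9}
$$

It counts the shrinking of each width only where the slope is at most $e^{-\tau/2}$.

**Lemma 4.** *Let $\tau$ be sufficiently large and put $n=\lceil\tau\rceil$. If $0\le\ell\le3\tau$ and $N(\tau,\ell)\le\tau$, then some budget $t\in[T_n,2T_n)$ has $\epsilon_t\le7e^{-\ell}$.*

*Proof.* **Choice of pattern.** Let $m$ be the number of indices with $\sigma_i(\ell)\ge\tau/2$. By (6), these are the first $m$ indices. For $i\le m$, let $\ell_i\in[0,\ell]$ be the first level at which $\sigma_i=\tau/2$. It exists because $\sigma_i(0)\le0$. If $m<d$, put $\ell_{m+1}=\ell$.

Write $\bar\rho_i=\rho_i(\ell_i)$ for $i\le\min(m+1,d)$. Then

$$
\bar\rho_i\le e^{n/2-\ell_i},\qquad \prod_{i\le m}\frac{\rho_i(\ell)}{\bar\rho_i}=e^{-N(\tau,\ell)}.\tag{10}
$$

Take the coordinate system that Lemma 2 gives for $\ell_1,\dots,\ell_m,\ell$. For $i\le m$, take the power of two $p_i\in(12C_1\bar\rho_i,24C_1\bar\rho_i]$. By (6), these periods are in the allowed range.

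**Choice of residue.** Round the $2d$ endpoints of the axes of $o(\ell)+E(\ell)/2$ to the grid $e^{-4n}\mathbb Z^d$. The shortest semi-axis of $E(\ell)$ is $\Omega(e^{-3n})$. So for large $n$, each point moves by at most $1/(4\sqrt d)$ in the norm whose unit ball is $E(\ell)$. Comparing support functions, the convex hull $P$ of the rounded points satisfies

$$
o(\ell)+E(\ell)/(4\sqrt d)\subseteq P\subseteq K(\ell).
$$

Suppose $x,x'\in P$ have the same image under $\Phi$. If their first $i-1$ coordinates agree, where $i\le m$, then Lemma 2(a) at level $\ell_i$ gives $|x_i-x_i'|\le C_1\bar\rho_i<p_i$. Their $i$th coordinates therefore agree too.

Thus the projection of $P$ on the first $m$ coordinates embeds in the torus. By Lemma 2(b) and (10), it fills a fraction $\Omega(e^{-N(\tau,\ell)})$, so $P$ is large. Fix $x\in P$ with $\zeta=\Phi(x)\in\mathcal H$, and let $t$ be the budget of this guess. None of these choices depends on the noise.

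**Decoding succeeds.** Assume that every call of Lemma 3 succeeds. Suppose that $i\le\min(m+1,d)$ and that $\hat x_k=x_k$ for all $k<i$. For $y$ in the $i$th slice, (5) gives $y-x\in(1+e^{\ell_i}\Delta(y))D(\ell_i)$. By Lemma 2(a),

$$
\|y-x\|\le C_1\bar\rho_i\big(1+e^{\ell_i}\Delta(y)\big).\tag{11}
$$

Put $\bar\Delta=\sum_k\beta_k\Delta(y_k)$. Combining (7), (10) and (11),

$$
\bar\Delta\le e^{-\ell}+\tfrac12\big(e^{-\ell_i}+\bar\Delta\big)+e^{-3n}.
$$

Hence $\bar\Delta\le5e^{-\ell_i}$. Convexity and (11) then give

$$
\Delta(\bar y)\le5e^{-\ell_i},\qquad\|\bar y-x\|\le6C_1\bar\rho_i .
$$

For $i\le m$, this distance is less than $p_i/2$, so $\hat x_i=x_i$ and the induction continues. If $m<d$, the candidate has gap at most $5e^{-\ell}$. If $m=d$, the candidate is $x$ itself.

Decoding and the safeguard each fail with probability at most $e^{-3n}\le e^{-\ell}$. Since the gap never exceeds 1, the lemma follows. □

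### 4.4 Every objective has infinitely many good budgets

Fix $\kappa>\kappa_d$ and define

$$
b(\tau)=\lambda^2-\frac{2\kappa}{\ln^2\max(\tau,A)},\qquad L(\tau)=\tfrac12\,\tau\,b(\tau),
$$

where the constant $A$ is large enough that $b>0$. Then $b$ is nondecreasing and $L$ is an increasing Lipschitz bijection of $[0,\infty)$. Also $L(\tau)\le3\tau$, because $\lambda^2\le(1+\sqrt2)^2<6$.

**Lemma 5.** *Let $\nu$ be a measure on pairs $(\sigma,u)$ with $u\ge0$ and $\sigma+u\ge0$, whose $u$-marginal has density at most $d$. Then there are arbitrarily large $\tau$ with*

$$
\nu\{\sigma\ge\tau/2,\ \sigma+u\le L(\tau)\}\le\tau.
$$

*In this lemma, $d$ may be any positive real number.*

*Proof.* Suppose that the inequality fails for all large $\tau$.

**An integrated inequality.** Put $\alpha=L^{-1}(\sigma+u)$. A pair is counted at $\tau$ exactly when $\alpha\le\tau\le2\sigma$. Discard the pairs with $\alpha>2\sigma$, which are never counted. Define

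$$
R(y)=\int(y-2\sigma)_+\,d\nu .
$$

This is finite, since the integrand is at most $y$ and vanishes unless $u\le L(y)$. Integrating the assumed lower bound on the count gives

$$
\int(\tau-\alpha)_+\,d\nu\ge R(\tau)+\tau^2/2-O(1).
$$

Because $b$ is nondecreasing, for every $y>0$ we have

$$
\tfrac12b(\tau)(\tau-\alpha)_+\le(L(\tau)-\sigma-u)_+\le(y/2-\sigma)_++(L(\tau)-y/2-u)_+ .
$$

Integrating against $\nu$ and using the density bound,

$$
\tfrac12b(\tau)\big(R(\tau)+\tau^2/2-O(1)\big)\le\tfrac12R(y)+\tfrac d2\big(L(\tau)-y/2\big)^2.
$$

Put $q(\tau)=2hR(\tau)/\tau^2-1\ge-1$ and $y=z\tau$. Multiply by $4h/\tau^2$ and use $d/2=h^{-2}$. With $b=b(\tau)$, we obtain

$$
z^2\big(1+q(z\tau)\big)\ge b\big(\lambda+q(\tau)\big)-\frac{(b-z)^2}{h}-O(\tau^{-2}),\tag{12}
$$

uniformly in $z>0$. Taking $z=1$ gives $\limsup q(\tau)\le\lambda/(\lambda+1)$. Hence $q(\tau)\le\bar q$ for some $\bar q<1$ and all large $\tau$.

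**A recursion.** Fix $\kappa'\in(\kappa_d,\kappa)$. Let $x\in[-1,q(\tau)]$, and put $z=\lambda-hx$ and $\chi=\kappa/\ln^2\tau$. For $\tau\ge A$ we have $b-z=h(\lambda+x)-2\chi$, and so

$$
b(\lambda+x)-\frac{(b-z)^2}h=(\lambda+x)z+2\chi(\lambda+x)-\frac{4\chi^2}h .
$$

Note that $\lambda+x\ge h$ and $(\lambda+x)/z-1=x+hx^2/z$. For all large $\tau$, (12) therefore yields

$$
q(z\tau)\ge x+\frac{hx^2}{z}+\frac{2\kappa'(\lambda+x)}{z^2\ln^2\tau}.\tag{13}
$$

Start from a large $\tau_0$ and $x_0=-1$. Put $z_k=\lambda-hx_k$ and $\tau_{k+1}=z_k\tau_k$, and let $x_{k+1}$ be the right side of (13) at $(x_k,\tau_k)$. By induction, $x_k\le q(\tau_k)\le\bar q$ and $z_k\ge\lambda-h\bar q>1$.

**The contradiction.** The sequence $x_k$ is increasing and bounded, so its increments tend to zero. This forces $x_k\uparrow0$. Consequently $z_k\to\lambda$ and $\ln\tau_k\sim k\ln\lambda$, and

$$
x_{k+1}-x_k=(1+o(1))\Big(\frac{hx_k^2}{\lambda}+\frac{2\kappa'}{\lambda k^2\ln^2\lambda}\Big).\tag{14}
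$$

Summing the second term from $k$ to infinity shows that $|x_k|=\Omega(1/k)$.

On the other hand, the arithmetic–geometric mean inequality in (14) gives

$$
|x_k|-|x_{k+1}|\ge\Big(\sqrt{\kappa'/\kappa_d}-o(1)\Big)\frac{|x_k|}k .
$$

Since $\kappa'>\kappa_d$, this implies $|x_k|=O(k^{-1-c})$ for some $c>0$, a contradiction. □

*Proof of Theorem 2.* Let $\nu$ be the sum over $i$ of the images of the measures $u_i'(s)\,ds$ on $[0,\infty)$ under the maps $s\mapsto(\sigma_i(s),u_i(s))$. Each summand has $u$-marginal density at most 1. By Lemma 5 and (9), $N(\tau,L(\tau))\le\tau$ for arbitrarily large $\tau$.

Lemma 4 then gives arbitrarily large budgets $t$, with $\ln t=\tau+O(\ln\tau)$, such that

$$
\epsilon_t\le7e^{-L(\tau)}\le l_\kappa(t)\,(\ln t)^{O(1)}.
$$

The right side is $o(l_{\tilde\kappa}(t))$ for every $\tilde\kappa>\kappa$. The method does not depend on $\kappa$, and $\kappa>\kappa_d$ was arbitrary. □

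## 5. Discussion

### 5.1 How often a larger bound can be beaten

A uniform bound allows no exceptional budgets. Allowing a sparse set of exceptions interpolates between (1) and the minimax exponent $1/2$.

For $\gamma\in(0,1]$, let $l^\gamma_\kappa$ and $\kappa_{d/\gamma}$ be given by (1) with $d/\gamma$ in place of $d$. The leading exponent is then $(1/\sqrt2+\sqrt{\gamma/d})^2$. Measure the exceptional budgets by

$$
W=\sum_{t:\ \epsilon_t<l^\gamma_\kappa(t)}t^{\gamma-1}.
$$

**Theorem 3.** *If $\kappa<\kappa_{d/\gamma}$, then in both settings of Theorem 1 every method has a problem with $W<\infty$. If $\kappa>\kappa_{d/\gamma}$, some deterministic method with explicit access has $W=\infty$ on every problem.*

*Proof.* In Section 3, take $h=\sqrt{2\gamma/d}$, $\lambda=1+h$ and $\pi_t=t^{-\gamma}/\ln^2(t+1)$. The term $\tau/d$ in (4) becomes $\gamma\tau/d$, which again equals $h^2j^2+O(\sqrt\tau)$. The computation of the exponent is unchanged. So a large budget $t$ contributes to $W$ with probability at most $\pi_t$. Since $\sum_t\pi_tt^{\gamma-1}<\infty$, we have $W<\infty$ almost surely.

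In Section 4, call a polytope large if its image fills a fraction $e^{-\gamma n}/n$. Take $|\mathcal H|\le\lceil n^3e^{\gamma n}\rceil$ and $T_n=\lceil n^{(d+4)/\gamma}e^n\rceil$. For large $n$ there are at most $T_n^\gamma$ guesses. Assign them cyclically to $[T_n,2T_n)$, so that each receives at least $T_n^{1-\gamma}/2$ budgets.

The proof of Lemma 4 now applies whenever $N(\tau,\ell)\le\gamma\tau$, and it covers every budget of the correct guess. Apply Lemma 5 to $\nu/\gamma$, with density bound $d/\gamma$ and a constant strictly between $\kappa_{d/\gamma}$ and $\kappa$. This gives infinitely many stages in which all budgets of some guess are exceptional. Each such stage contributes at least $1/4$ to $W$. □

### 5.2 Scope of the results

No objective is hard for all methods at once, since one method simply outputs its minimizer. However, the distribution in Theorem 1 does not depend on the method. So for any countable family of methods, such as all computable ones, a single problem is hard for every member at every budget, with a constant that depends on the member. This is a maximin statement of the kind Yu and Zhang sought.

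With explicit access, Theorem 2 uses the budget when choosing its queries. With implicit access, the method can store one stream of samples and compute each $w_{t+1}$ from the first $t$ of them, so no advance knowledge of the budget is needed.

Two variants are not settled here. The first is explicit access along a single query sequence shared by all budgets, where only Theorem 1 applies. The second is implicit access with convex sample functions, where only Theorem 2 applies. All our bounds concern the number of queries, and we make no claim about running time.

## References

A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of convex optimization. In *Neural Information Processing Systems*, 2009.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

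O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

A. Kneser. Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen. *Math. Ann.*, 42, 1893.

A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35, 2010.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Ramdas and A. Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. In *International Conference on Machine Learning*, 2013.

V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 24, 2009.

A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory*, 22, 1976.

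Y. Yu and X. Zhang. $O(1/\epsilon)$ lower bounds for convex optimization with stochastic oracles. Note, University of Alberta.

Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.
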